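# The Error Exponent 1/e for Finite Memory Tests of Close Hypotheses with a Large Known Sample Size

Claude

*Autonomous unpublished manuscript*

This paper studies randomized, time-invariant, $m$-state rules that test between two simple hypotheses and are designed for exactly $N$ independent observations. We let $N\to\infty$ first and then $m\to\infty$. Let $\gamma$ be the largest value of the likelihood ratio divided by the smallest. For $1<\gamma\le1.004$, the least probability of error is shown to be $\exp[-m/e+o(m)]$. The exponent $1/e$ does not depend on the hypotheses, whereas the infinite sample exponent $\frac12\ln\gamma$ vanishes as they approach each other. For every finite $\gamma>1$, the exponent lies between $\max\{\ln\gamma,1/e\}$ and $\ln\gamma+1/e$. For $1<\gamma\le1.004$, large $m$ and sufficiently large $N$, no likelihood ratio rule is optimal, which disproves a conjecture of Cover, Freedman, and Hellman.

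## 1. INTRODUCTION

Let the observations $X_1,\dots,X_N$ be independent, with common law $\mathscr P_0$ under $H_0$ and $\mathscr P_1$ under $H_1$. The prior probabilities $\pi_0,\pi_1$ are positive. Write $l_{\max}$ and $l_{\min}$ for the essential supremum and infimum of $d\mathscr P_0/d\mathscr P_1$. We assume that the two laws are distinct and mutually absolutely continuous, and that $\gamma=l_{\max}/l_{\min}$ is finite.

An $m$-state time-invariant rule updates its memory by
$$T_n=f(T_{n-1},X_n)\in S=\{1,\dots,m\}$$
and bases its decision on $T_N$. The map $f$ may be randomized afresh at each step, but may not depend on $n$. The designer knows $N$ and may use it in choosing $f$, $T_0$ and the decision function. The least attainable probability of error is denoted by $P^*(m,N)$.

When a single rule must run forever, the least long-run error is (Hellman and Cover, 1970)
$$P^*(m,\infty)=\exp[-\tfrac12m\ln\gamma+O(1)].\tag{1}$$
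Cover, Freedman, and Hellman (1976) found that $P^*(m,N)$ can stay below $P^*(m,\infty)$ as $N\to\infty$. Their example has two states and very asymmetric hypotheses, and they expected little effect in symmetric problems. We ask what replaces (1). Define
$$\underline E=\liminf_{m\to\infty}\frac{-1}m\ln\limsup_{N\to\infty}P^*(m,N),\qquad \overline E=\limsup_{m\to\infty}\frac{-1}m\ln\liminf_{N\to\infty}P^*(m,N).\tag{2}$$
Our main result is
$$\underline E=\overline E=1/e\qquad\text{for }1<\gamma\le1.004.\tag{3}$$
Thus, for close hypotheses and large known $N$, error $\delta$ takes $(e+o(1))\ln(1/\delta)$ states. For coins of bias $\frac12\pm0.0004$, the exponent in (1) is about $0.0016$, and knowing $N$ multiplies it by about 230. For all finite $\gamma>1$ we prove
$$\max\{\ln\gamma,1/e\}\le\underline E\le\overline E\le\ln\gamma+1/e.\tag{4}$$

Section 3 gives the rules that attain the left side of (4). The remaining work is the converse. Section 4 proves a sharp lower bound on return probabilities of Markov chains, which is the source of the constant $1/e$. Section 5 bounds the cost for the memory to follow, under one hypothesis, a route that is typical under the other. Section 6 proves (4). Section 7 proves (3) and treats likelihood ratio rules.

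## 2. HISTORY

Flower and Hellman (1972) and Samaniego (1974) studied the finite sample problem for coins, within restricted classes of machines. Cover, Freedman, and Hellman (1976) proved that optimal rules exist and that optimal time-varying rules have a monotone form, which they called likelihood ratio. They conjectured the same form for time-invariant rules.

Later work has mostly used criteria under which the exact sample size cannot be exploited. A. Wilson (2014) takes a geometric horizon. Berg, Ordentlich, and Shayevitz (2020) bound the long-run exponent of deterministic rules, and their survey (2024) maximizes the risk over all times after $N$. Managoli and Prabhakaran (2026) extend (1) to adversarial sources. We know of no published upper bound on $\overline E$.

Several of our tools are borrowed. The loop erasure formulas are standard (D. B. Wilson, 1996; Lawler and Limic, 2010, Chap. 9). Spanning trees were brought into finite memory theory by Leighton and Rivest (1986), and O'Cinneide (1993) compared stationary laws under entrywise perturbation. We rely on the steepest increase property, conjectured by O'Cinneide (1999) and proved by Yao (2002).

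Lemma 2 is in the spirit of the extremality of Erlang laws (Aldous and Shepp, 1987), and Theorem 2 in that of the spectral extremality of the directed cycle (see Gorban, 2013). Aaronson and Drucker (2011) store evidence about a coin as an angle of rotation, using quantum memory.

## 3. TWO RULES

THEOREM 1. $\underline E\ge\max\{\ln\gamma,1/e\}$.

*Proof.* The first rule records evidence as the amount by which a clock runs fast. Choose a set $G$ with $p_0=\mathscr P_0(G)>p_1=\mathscr P_1(G)$. Let $b=\lceil m^{2/3}\rceil$ and $k=m-b$. The states are a cycle $\mathbb Z_k$ and a side track $1',\dots,b'$. The rule starts at $0$ and moves as follows.

- On the cycle, $i$ goes to $i+1$, except that $0$ goes to $1'$ with probability $\theta$.
- For $i<b$, state $i'$ goes to $(i+1)'$ if $X\in G$, and to $i+1$ otherwise.
- State $b'$ goes to $b+2$ if $X\in G$, and to $b+1$ otherwise.

Give $i'$ the position $i$. Each lap skips a position with probability $\theta p_h^b$ under $H_h$, and the final position is $N+Z$ modulo $k$, where $Z$ counts the skips. Decide $H_1$ exactly when $Z\bmod k<b$. Since $N$ is known, this is a function of the final state.

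Take $\theta=k^2/(eNp_0^b)$. As $N\to\infty$, $Z$ becomes Poisson, with mean $k/e$ under $H_0$ and mean $(k/e)(p_1/p_0)^b$ under $H_1$. The limiting error under $H_1$ is at most $[k(p_1/p_0)^b]^b$, which is below $e^{-m}$ for large $m$. Under $H_0$, by Chernoff's bound for the upper tail, it is at most
$$\Pr(Z<b)+\Pr(Z\ge k)\le(k^b+1)e^{-k/e}=e^{-m/e+o(m)}.$$

The second rule extends the two-state example of Cover, Freedman, and Hellman. Choose disjoint sets $G_\pm$ whose ratios $a_\pm=\mathscr P_0(G_\pm)/\mathscr P_1(G_\pm)$ are close to $l_{\max}$ and $l_{\min}$. Start at state $1$. Move up with probability $\theta$ on $G_+$, and move down, where possible, on $G_-$. State $m$ is absorbing and is the only state that decides $H_0$.

As $\theta\to0$, the gambler's ruin formula shows that the absorption time is asymptotically exponential, with rate $\theta^{m-1}\mathscr P_h(G_+)^{m-1}/\mathscr P_h(G_-)^{m-2}$. The two rates have ratio $\Lambda=a_+^{m-1}/a_-^{m-2}$. Choose $\theta$ so that the larger is $(\ln\Lambda)/N$. The limiting errors are then at most $1/\Lambda$ and $(\ln\Lambda)/\Lambda$. Q.E.D.

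## 4. RETURN PROBABILITIES

Let $g(c)=c-1-\ln c$. We shall use the facts that $g(2.1)$ and $\ln(10/7)$ are less than $0.36$, and that $1/e>0.367$. In Sections 4–6, terms $o(m)$ are uniform over the chains considered.

LEMMA 1 (Yao). *If $K_t=e^{tA}$ is a continuous-time chain on at most $m$ states, then $K_t(x,y)/t^m$ is nonincreasing in $t>0$.*

*Proof.* Yao (2002) proves that if $\varphi$ is the absorption density of a chain with $m$ transient states, then $\varphi(t)/t^{m-1}$ is nonincreasing. For $a>0$, let $h$ be column $y$ of $(aI-A)^{-1}$. On $\{h>0\}$, the $h$-transform of $A-aI$ has absorption density $e^{-at}K_t(x,y)/h(x)$ from $x$. Let $a\to0$. Q.E.D.

We next recall loop erasure. Let $R$ be a stochastic matrix on $S$, and let $R_V$ denote its restriction to $V\subseteq S$. For a self-avoiding path $\eta=(x_0,\dots,x_r)$, let $R(\eta)$ be the product of its transition probabilities. Let $w_\eta(t)$ be the probability that $t$ steps from $x_0$ reduce to $\eta$ when loops are erased chronologically.

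Such a path makes some excursions from each $x_i$ back to $x_i$, avoiding $x_0,\dots,x_{i-1}$, before it moves on. If $F_i$ is the generating function of one such excursion, then
$$W_\eta(z):=\sum_tw_\eta(t)z^t=z^rR(\eta)\prod_{i=0}^r\frac1{1-F_i(z)},\qquad0<z<1.\tag{5}$$
By Cramer's rule the product telescopes, giving
$$W_\eta(z)=z^rR(\eta)\frac{\det(I-zR_{S\setminus\eta})}{\det(I-zR)}=z^rR(\eta)\exp\sum_{t\ge1}\sum_{a\in S}\frac{\kappa_a(t)z^t}t.\tag{6}$$
Here $\kappa_a(t)=R^t(a,a)-R^t_{S\setminus\eta}(a,a)\in[0,1]$, the second term being zero for $a\in\eta$.

Call a path *$b$-direct* if it never visits a state at two times more than $b$ apart. The next lemma bounds the cost of changing the speed of such a path.

LEMMA 2. *Let $R$ have at most $m$ states, and let $m\le b\le M$, $t_0+b\le3M$ and $\frac13\le c\le3$. Let $q(t)$ be the probability that the $t$-step path from $y$ ends at $x$, is $b$-direct, and has a loop erasure of $r$ steps. Suppose that*
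$$\sum_{t_0\le t\le t_0+b}q(t)\ge pM,\qquad0<p\le1,$$
*and that the positive integer $d$ satisfies $d\ln(2d/p)=o(m)$. Then some $t\equiv r\pmod d$ with $|t-ct_0|\le12\sqrt{dbM}$ has*
$$R^t(y,x)\ge e^{-mg(c)-o(m)}.$$

*Proof.* Put $z=e^{-1/M}$, and stop the chain at an independent time that equals $t$ with probability $(1-z)z^t$. Given the erasure $\eta$, the numbers of excursions in (5) are independent and geometric. A geometric variable is a Poisson variable with an exponentially distributed mean. Hence the excursion lengths can be generated as a Poisson process of intensity $\sum_{i=0}^rY_i\nu_i$, where the measures $\nu_i$ depend on $\eta$ and the $Y_i$ are independent unit exponentials.

Given $\eta$ and $Y$, define two conditional probabilities:

- $\phi(\eta,Y)$, that all lengths are at most $b$ and their sum is within $b$ of $t_0$;
- $\psi(\eta,Y)$, that the sum is divisible by $d$ and within $11\sqrt{dbM}$ of $ct_0$.

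Set both to zero unless $\eta$ reaches $x$ in $r$ steps. The hypothesis gives $\mathbf E\phi\ge p/50$.

Take a configuration counted by $\phi$ and retain each point with probability $c/(3d)$. The retained sum has variance at most $3bM/d$. With probability at least $\frac12$, it is therefore within $\sqrt{6bM/d}+b/d$ of $ct_0/(3d)$. So the thinned process has its sum in this interval, and in one particular residue class modulo $d$, with probability at least $\phi/(2d)$. Superposing $3d$ independent copies gives
$$\psi(\eta,cY)\ge[\phi(\eta,Y)/(2d)]^{3d}.\tag{7}$$

By a change of variables,
$$\mathbf E\psi(\eta,Y)=\mathbf E\big[\psi(\eta,cY)\,c^{r+1}e^{-(c-1)\sum Y_i}\big].$$
Let $\alpha=[8\ln(200/p)/m]^{1/2}=o(1)$. The event $|\sum Y_i-r-1|>\alpha m$ has probability at most $2e^{-\alpha^2m/8}=p/100$. Off this event, the factor multiplying $\psi$ is at least $e^{-mg(c)-2\alpha m}$. Now (7) and Jensen's inequality give
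$$\mathbf E\psi\ge e^{-mg(c)-2\alpha m}[p/(200d)]^{3d}.$$
Finally, $\mathbf E\psi$ is at most the largest value of $R^t(y,x)$ over the times named in the lemma. Q.E.D.

For $0\le n\le m$, define
$$\beta(m,n)=\max\{(m+n)/(2e),\ 0.36\,m\}\le m/e.$$

THEOREM 2. *Let $K_t$ be a continuous-time chain on at most $m$ states, with a stationary law $\mu$. Let $0\le n\le m$ and $m^{-2}\le\lambda\le2$. Suppose that $\mu(x)\ge\lambda/(n+1)$. Suppose also that the chain started at $x$ spends time at most $\lambda$ there during $[0,1]$, except with probability at most $e^{-m}$. Then*
$$K_1(x,x)\ge e^{-\beta(m,n)-o(m)}.$$

*Remark.* Taking $\lambda=1$ and $n=m-1$ shows that every state of stationary mass at least $1/m$ has return probability at least $e^{-m/e-o(m)}$. The directed cycle with rates $m/e$ attains this bound.

*Proof.* Consider a sequence of counterexamples with $m\to\infty$, and let $v_m(t)=-m^{-1}\ln K_t(x,x)$. By Lemma 1, $v_m(t)+\ln t$ is nondecreasing. By Helly's theorem, we may assume that $v_m$ converges pointwise to a function $v$ with values in $[0,\infty]$. We may also assume that $(m-n)/(2m)\to\sigma\in[0,\frac12]$ and that
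$$v(1)>\max\{(1-\sigma)/e,\ 0.36\}.\tag{8}$$

The expected time spent at $x$ during $[0,1/m]$ is greatest when the chain starts at $x$, and so is at least $\mu(x)/m$. Suppose that, along a subsequence, the chain started at $x$ visits $x$ during $[t,t']$ with probability at least $e^{-am-o(m)}$. Lemma 1 then gives
$$v(t)\le a+\ln(t'/t).\tag{9}$$

Call $\tau>0$ *cheap* if $v(\tau-)=0$, or equivalently if $v(t)\le\ln(\tau/t)$ for all $t<\tau$. By (9), $\tau$ is cheap if a visit at time $\tau+o(1)$ has probability $e^{-o(m)}$ along a subsequence. Since $v$ is subadditive, integer multiples of cheap times are cheap. Put $\tau_0=e/(1+\sigma)$.

*Step 1: some $\tau\le\tau_0$ is cheap.* Indexed by the time spent at $x$, the lengths of the excursions from $x$ form a Poisson process. Its intensity $\nu$ satisfies $\int t\,d\nu\le1/\mu(x)$.

Suppose that $\nu[\delta,\tau_0]\le1$ along a subsequence. Then, with probability at least $\exp[-2-(n+1)/\tau_0]$, no excursion of length $\delta$ or more begins in the first $\lambda$ units of time at $x$. Outside the exceptional event of the hypothesis, this forces a visit to $x$ during $[1,1+\delta]$. By (9),
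$$v(1)\le(1-2\sigma)(1+\sigma)/e+\delta\le(1-\sigma)/e+\delta.$$
For small $\delta$ this contradicts (8).

Fix such a $\delta$. For large $m$, some subinterval of $[\delta,\tau_0]$ of length at most $1/m$ has $\nu$-mass at least $1/(3m)$. In the stationary chain, an excursion with such a length begins during $[0,1/m]$ with probability at least $\mu(x)/(3m^2)$. Restarting the chain at its first visit to $x$ shows that any limit point of these subintervals is cheap.

*Step 2: no $\tau\le10/21$ is cheap.* Such a $\tau$ has a multiple in $(1,10/7]$. This would give $v(1)\le\ln(10/7)$, contrary to (8).

A positive decreasing limit of cheap times is cheap. Hence there is a least cheap time $\tau$, and $10/21<\tau\le\tau_0$.

*Step 3: rescaling the earliest return.* Choose $t_m\to\tau$ with $K_{t_m}(x,x)=e^{-o(m)}$, and fix a small $\delta>0$. Consider the event that the chain is at $x$ at time $t_m$, having visited some state at two times whose difference lies in $[\delta,\tau-\delta]$. We claim that its probability is exponentially small.

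Otherwise, along a subsequence, we can fix that state and locate both times to within $1/m$, while keeping probability $e^{-o(m)}$. By the strong Markov property, the part of the path before the first time can be joined to the part after the second. This produces a cheap time in $[\delta,\tau-\delta]$, which is impossible.

Hence, with probability $e^{-o(m)}$, the path is $\delta$-direct up to time $\tau-\delta$ and is at $x$ at time $t_m$. Observe it at multiples of $1/M$, with $M$ large, and stop at a uniformly chosen such time in $[\tau-2\delta,\tau-\delta]$. Fix the most likely final state $y$ and length of loop erasure on this event. From $y$, the chain reaches $x$ within time $3\delta$ with probability $e^{-o(m)}$.

Lemma 2 applies to $R=K_{1/M}$ and the passage from $x$ to $y$, with $b=\delta M$, $d=1$ and $p=e^{-o(m)}$. Take $c=(1+12\sqrt\delta)/(\tau-2\delta)$. We obtain a visit to $x$ during $[1,1+O(\sqrt\delta)]$ with probability at least $e^{-mg(c)-o(m)}$. Applying (9) and letting $\delta\to0$ gives $v(1)\le g(1/\tau)$.

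If $\tau\le1$, this is at most $g(2.1)<0.36$. If $\tau>1$, it is at most
$$g(1/\tau_0)=(1+\sigma)/e-\ln(1+\sigma)\le(1-\sigma)/e,$$
because $\ln(1+\sigma)\ge0.8\sigma$ on $[0,\frac12]$. Both cases contradict (8). Q.E.D.

## 5. THE LIMITING CHAINS

Let $P$ and $Q$ be the transition matrices of a rule under $H_0$ and $H_1$. Then $l_{\min}Q\le P\le l_{\max}Q$ entrywise. The initial state $s$ may be taken nonrandom. The probability of error is at least $\min\{\pi_0,\pi_1\}\,\omega$, where
$$\omega=\sum_x\min\{P^N(s,x),Q^N(s,x)\}.$$

For each $m$, take a sequence of sample sizes and rules whose errors tend to $\liminf_NP^*(m,N)$. Pass to a subsequence on which $s$ is constant, $P\to P_\infty$ and $Q\to Q_\infty$. We write $\varepsilon_N$ for any *negligible* quantity, meaning one that tends to zero along this sequence with $m$ fixed. All statements below are for large $m$ and then for sufficiently large $N$. The letter $R$ stands for $P$ or $Q$, and $D=m!$.

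The matrices $P_\infty$ and $Q_\infty$ have the same zero entries. The words *recurrent*, *transient*, *class* and *period* will refer to them, and a class always means a recurrent class. For recurrent $x$, let $d(x)$ be its period and $u(x)$ its stationary probability within its class under $R_\infty$. For transient $x$, put $d(x)=1$ and $u(x)=0$.

LEMMA 3. (a) *As $j\to\infty$, $\|B^j-e^{j(B-I)}\|\to0$ uniformly over all $D$th powers $B$ of stochastic matrices of order at most $m$.*

(b) *Uniformly in $t\ge\ln N$, in the states, and in $V\subseteq S$,*
$$|R_V^{t+d(x)}(y,x)-R_V^t(y,x)|\le\varepsilon_N,$$
$$R^t(y,x)\le d(x)u(x)+\varepsilon_N,\qquad\frac1D\sum_{i=0}^{D-1}R^{t+i}(y,x)\le u(x)+\varepsilon_N.$$

*Proof.* (a) Use the maximum row sum norm, and take the $\ell^\infty$ direct sum of all the matrices $B$, so that the bounds are uniform. Let $K_t=e^{t(B-I)}$. Lemma 1 gives $tK_t'\le mK_t$ entrywise. The rows of $K_t'$ sum to zero, so $\|tK_t'\|\le2m$.

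A bounded semigroup with $\sup_t\|tK_t'\|<\infty$ has a sectorial generator (Engel and Nagel, 2000, Theorem II.4.6). That is,
$$\|(\zeta I-B)^{-1}\|\le C/|\zeta-1|\tag{10}$$
on a sector $|\arg(\zeta-1)|<\pi/2+\alpha$ with $\alpha>0$. This sector contains all $\zeta$ near $1$ with $|\zeta|\ge1$. The matrices $B$ form a compact family and have no eigenvalue of modulus one other than $1$. So (10) holds for all $|\zeta|>1$, after enlarging $C$.

Nagy and Zemánek (1999) prove that this condition implies $\sup_jj\|B^{j+1}-B^j\|<\infty$. Since $e^{j(B-I)}$ is the average of $B^\xi$ over a Poisson variable $\xi$ of mean $j$, (a) follows.

(b) For $R_\infty$, the three statements hold with errors that vanish as $t\to\infty$. If the class of $x$ is not contained in $V$, both terms in the first statement tend to zero. To transfer the statements to $R$, condition on the state at time $t-M$, let $N\to\infty$, and then let $M\to\infty$. Q.E.D.

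The next lemma shows that the two chains need only reach a common state at roughly the right time and in the same phase. Here and below, $p>0$ does not depend on $N$.

LEMMA 4. *Suppose that $P^t(s,x)\ge p$ and $Q^{t'}(s,x)\ge p$, where $N\le t,t'\le cN$ and $t\equiv t'\pmod{d(x)}$. Then*
$$\omega\ge\gamma^{-2\sqrt m}c^{-m}p-\varepsilon_N.$$

*Proof.* By Lemma 3(b), $x$ is recurrent. Choose $N'\equiv t\pmod{d(x)}$ with $0\le N-N'<d(x)$. By Lemma 3(b) again, we may increase $t$ and $t'$ by less than $D$ so that both are congruent to $N'$ modulo $D$. Lemmas 3(a) and 1 then give $R^{N'}(s,x)\ge c^{-m}p-\varepsilon_N$ for both chains.

For the remaining $N-N'$ steps we may use the limiting matrices. Let $p_i$ and $q_i$ be their laws after $i$ steps from $x$. For $0\le i<d(x)$ the supports at different times are disjoint, so at most $m$ pairs $(i,y)$ have positive mass.

For $a\ge1$, put $\Phi_i(a)=\sum_y\min\{p_i(y),aq_i(y)\}$. Then $\Phi_0(a)=1$ and
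$$\Phi_{i+1}(a)\ge\sum_{y,y'}\min\{p_i(y)P_\infty(y,y'),\ aq_i(y)Q_\infty(y,y')\}.$$
The right side is always at least $\Phi_i(a)/\gamma$. It equals $\Phi_i(a)$ unless some $y$ has
$$l_{\min}p_i(y)<aq_i(y)<l_{\max}p_i(y).$$
Each pair $(i,y)$ satisfies this for at most one power $a$ of $\gamma$. Hence some $a=\gamma^j$ with $0\le j<\lceil\sqrt m\rceil$ suffers a loss in at most $\sqrt m$ steps. Thus $\Phi_i(1)\ge\Phi_i(a)/a\ge\gamma^{-2\sqrt m}$ for $i<d(x)$. Q.E.D.

Call a recurrent state *rigid* if it has only one successor under $P_\infty$. Define the effective size of the rule by
$$m_*=\#\{\text{states that are not rigid}\}+\#\{\text{classes containing a rigid state}\}\le m.$$

LEMMA 5. *Let $\{R,R'\}=\{P,Q\}$. Uniformly for $z=e^{-\zeta/N}$ with $1\le\zeta\le m^2$,*
$$(1-z)W_\eta^R(z)\ge\gamma^{-m_*}(1-z)W_\eta^{R'}(z)-\varepsilon_N.$$

*Proof.* Weight each rooted spanning forest of $S$ by a factor $zR(a,b)$ for each edge $a\to b$ and a factor $1-z$ for each root. By (6) and the matrix-tree theorem, $(1-z)W^R_\eta(z)$ is the fraction of the total weight carried by forests in which $\eta$ is the path from $x_0$ to its root.

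Call a vertex *exceptional* if it is a root or uses an edge on which $P_\infty$ vanishes. Suppose some class has two exceptional vertices. Follow the forest from this class to a root, and let $a$ be the last vertex of the class on the way. Redirect all the other vertices of the class toward $a$, along a tree of edges on which $P_\infty>0$.

The result is again a forest. At least one negligible factor has been removed, and the new factors are bounded below. There are finitely many forests, so those with two exceptional vertices in one class carry a negligible fraction of the weight, for either chain.

In each remaining forest, all but at most $m_*$ vertices are rigid and use an edge whose probability tends to one. The ratio of its weights under $P$ and $Q$ therefore lies in $[l_{\min}^{m_*},l_{\max}^{m_*}]$, up to a factor tending to one. Normalizing gives the claim. Q.E.D.

DEFINITION. A *leg* is a triple $(y,x,r)$. Its *$R$-weight up to $\tau$* is $N^{-1}\sum_{t\le\tau N}\sum_\eta w^R_\eta(t)$, summed over self-avoiding paths $\eta$ of $r$ steps from $y$ to $x$. An *offset modulo $k$* is a random element of $\mathbb Z_k$ whose law is a mixture of compound Poisson laws, each of total intensity $O(\ln N)$ for fixed $m$.

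A sum of two independent offsets is an offset. Every offset $\Xi$ satisfies
$$\Pr(\Xi=0)\ge k^{-k}.\tag{11}$$
Indeed, a compound Poisson variable is a sum of $k$ independent, identically distributed terms, and the sum vanishes if the terms agree.

Put $\Delta=m^{-0.1}$. The next lemma says that either chain can follow a leg of the other, essentially without delay, and with its phase disturbed only by an offset.

LEMMA 6. *Let $R,R'\in\{P,Q\}$. Put $\Gamma=1$ if they are the same chain, and $\Gamma=\gamma^{-m_*}$ otherwise. Suppose that $(y,x,r)$ has $R'$-weight at least $p$ up to $\tau$, where $0\le\tau\le2$, and let $1\le k\le m$. Then there are $t_0\in[0,(\tau+\Delta)N]$ and an offset $\Xi$ modulo $k$ such that, for every $j$,*
$$\frac1N\sum_{\substack{|t-t_0|\le2\Delta N\\ t\equiv r+j\ (\mathrm{mod}\ k)}}R^t(y,x)\ \ge\ \Gamma p\,e^{-o(m)}\,[\Pr(\Xi=j)-e^{-m}].\tag{12}$$
*In particular, the largest term of the sum is at least the right side.*

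*Proof.* Let $p_\eta$ be the contribution of $\eta$ to the $R'$-weight. Discard the paths with $p_\eta<p/(2m^m)$, and fix one of the others. For $z$ as in Lemma 5,
$$W^R_\eta(z)\ge\tfrac12\Gamma Np_\eta z^{\tau N}.$$
By (6), $w^R_\eta(t)=W^R_\eta(z)z^{-t}\Pr(r+Z=t)$, where $Z$ is compound Poisson with jump intensity $\sum_a\kappa_a(t)z^t/t$.

The mean $t_\eta$ of $r+Z$ is continuous in $\zeta$ and is at most $m+mN/\zeta$. Take the least $\zeta\ge m^{0.9}$ for which $t_\eta\le(\tau+\Delta)N$. Then $\zeta\le m^2$, and either $\zeta=m^{0.9}$ or $t_\eta=(\tau+\Delta)N$. In both cases $z^{\tau N-t}\ge e^{-o(m)}$ whenever $t\ge0$ and $|t-t_\eta|\le\Delta N$. For these $t$,
$$w^R_\eta(t)\ge\Gamma Np_\eta e^{-o(m)}\Pr(r+Z=t).\tag{13}$$
Also $\operatorname{Var}Z\le m\sum_ttz^t\le m^{-0.8}N^2$. We split $Z$ into independent parts according to the size $t$ and the label $a$ of each jump.

*Short jumps.* Let $Z_0$ be the sum of the jumps with $t\le N/m^3$. Its residue modulo $k$ is an offset. Its mean is at most $N/m^2$, and $\mathbf E\exp(m^3Z_0/N)\le e^{2m}$. Hence $\Pr(Z_0>N/m)\le e^{-m}$.

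*Long jumps with $d(a)>m^{1/4}$.* At most $m^{3/4}$ classes are involved, and $u$ sums to one on each. By Lemma 3(b), these jumps have total intensity $O(m^{3/4}\ln m)$ and mean sum $O(m^{-0.15})N$. With probability $e^{-o(m)}$ there are none.

*Long jumps with $d(a)=d\le m^{1/4}$.* Let $Z_d$ be their sum and $\nu$ their intensity. Write $Z_d$ as a sum of $d$ independent, identically distributed terms. By Chebyshev's inequality, with probability at least $(2d)^{-d}$ these terms agree modulo $d$ and each is within $\sqrt2$ standard deviations of its mean. In that event
$$d\mid Z_d,\qquad|Z_d-\mathbf EZ_d|\le(2d\operatorname{Var}Z_d)^{1/2}.\tag{14}$$

By Lemma 3(b) and the monotonicity of $z^t/t$, translation by $d$ changes $\nu$ negligibly in total variation. Apart from its atom at zero, the law of $Z_d$ is $\nu$ convolved with a measure of mass at most one, so it has the same property. We may therefore replace $d\mid Z_d$ in (14) by $dk\mid Z_d$. This widens the interval by $dk$ and divides the probability bound by at most $2k$.

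These events occur simultaneously for all $d\le m^{1/4}$ with probability at least $e^{-O(\sqrt m\ln m)}$. By the Cauchy–Schwarz inequality, the deviations add to $O(m^{-0.15})N$.

Combining the three kinds of jumps gives
$$\Pr\big(|r+Z-t_\eta|\le\Delta N,\ Z\equiv j\big)\ge e^{-o(m)}[\Pr(Z_0\equiv j)-e^{-m}].$$
Finally, keep a set of paths, of total weight at least a constant times $\Delta p$, whose means $t_\eta$ lie in one interval of length $\Delta N$. Let $t_0$ be one of these means. Let $\Xi$ be the mixture of their offsets, with weights proportional to $p_\eta$. Summing (13) over these paths gives (12). Q.E.D.

## 6. A LOWER BOUND ON THE ERROR

We now send both chains along two legs, the first typical for $P$ and the second typical for $Q$. Each chain uses its own leg to adjust its time of arrival.

LEMMA 7. *Let $d_*\ge0$, and let $n$ be the sum of the periods of those classes whose period exceeds $d_*$. Then either some recurrent state $y$ with $d(y)\le d_*$ satisfies*
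$$\sum_{t\le N}P^t(s,y)\ge N\gamma^{-m}e^{-o(m)},\tag{15}$$
*or*
$$\omega\ge\gamma^{-m_*-2\sqrt m}\,e^{-\beta(m,n)-o(m)}.\tag{16}$$

*Proof. Choice of a leg.* Given $R$ and a starting state $y$, we construct a leg $(y,x,r)$ with $x$ recurrent and with $R$-weight at least $e^{-o(m)}$ up to $0.495$.

Let $U$ consist of the states that are visited by time $0.49N$ with probability at least $m^{-2}$. Let $\rho$ be the spectral radius of $R_U$. On an irreducible block $V$ of $R_U$, with Perron root $\rho_V>0$ and positive right eigenvector $h$, the matrix
$$\widetilde R(a,b)=\frac{R(a,b)h(b)}{\rho_Vh(a)}$$
is stochastic. A closed path of length $t$ in $V$ has $R$-probability equal to $\rho_V^t$ times its $\widetilde R$-probability.

*Case A: $\rho^N\ge\exp(-m^{0.95})$.* Take a block with $\rho_V=\rho$, and let $\mu$ be the stationary law of $\widetilde R$. The numbers
$$\lambda_a=m^{-2}+d(a)u(a)\mathbf 1\{d(a)>d_*\}$$
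sum to at most $n+1$. So some $x\in V$ has $\mu(x)\ge\lambda_x/(n+1)$. In the $0.005N$ steps after it first reaches $x$, the chain makes on average at least $\rho^N\mu(x)\lfloor0.005N\rfloor$ visits there. Since $x\in U$, a suitable $r$ gives the required weight. By Lemma 3(b), $x$ is recurrent.

*Case B: $\rho^N<\exp(-m^{0.95})$.* Put $b=m^{-0.9}N$. From any state, the probability of returning after more than $b$ steps without leaving $U$ is at most $\rho^b\le\exp(-m^{0.05})$. The chain leaves $U$ by time $0.49N$ with probability at most $1/m$. Its path up to that time is therefore $b$-direct with probability $1-o(1)$.

On $b$-direct paths, the expected number of visits to $a$ is at most $\sum_{t\le b}R^t(a,a)\le(u(a)+\varepsilon_N)b$. So transient states and states of period above $m^{1/4}$ account for only $O(m^{-0.15})N$ visits. By the pigeonhole principle, the hypothesis of Lemma 2 holds with $M=N$, $p=m^{-4}$, some $r$, some $t_0\in[0.48N,0.49N]$, and some recurrent $x$ with $d=d(x)\le m^{1/4}$. This is the required leg.

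*The two legs.* Construct $(s,x_1,r_1)$ for $P$, and then $(x_1,x_2,r_2)$ for $Q$. Both $x_1$ and $x_2$ satisfy (15), the latter by Lemma 6 with $k=1$. We may therefore assume that both have period greater than $d_*$.

Put $k=d(x_2)$. By Lemma 4, it suffices to find, for each $R\in\{P,Q\}$, a time $t$ such that
$$N\le t\le(1+10\Delta)N,\quad t\equiv r_1+r_2\ (\mathrm{mod}\ k),\quad R^t(s,x_2)\ge\gamma^{-m_*}e^{-\beta(m,n)-o(m)}.\tag{17}$$
Let $x$ be the endpoint of the leg that was constructed for $R$.

*Arrival in Case B.* Let $d=d(x)$. Apply Lemma 6 to the other leg, with modulus $d$ and $j=0$. By (11), $R$ traverses that leg with probability at least $\gamma^{-m_*}e^{-o(m)}$, in a time $t'\le N/2$ congruent modulo $d$ to its number of steps.

Apply Lemma 2 to the leg of $R$, with $ct_0=(1+5\Delta)N-t'$. Then $1\le c\le2.1$, so $g(c)<0.36$, and the error in time is less than $\Delta N$. The total time is congruent to $r_1+r_2$ modulo $d$. By Lemma 3(b), the leg ending at $x$ may be lengthened by a multiple of $d$ less than $dk$, with negligible change in probability. This makes the congruence hold modulo $k$, and proves (17).

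*Arrival in Case A.* Apply Lemma 6 to both legs, with modulus $k$. This gives times $t_1,t_2\le0.499N$ and offsets $\Xi_1,\Xi_2$, which we take to be independent. The factor $\gamma^{-m_*}$ occurs only once. We shall insert a closed path at $x$ whose length is close to
$$L_0=(1+5\Delta)N-t_1-t_2\ge0.002N$$
and cancels $\Xi_1+\Xi_2$.

Consider one compound Poisson component of the law of $-(\Xi_1+\Xi_2)$. Represent it as the residue of $\Theta=\sum_{i=1}^ki\,\xi_i$, where the $\xi_i$ are independent Poisson variables with means $a_i=O(\ln N)$. Put $j=\lceil L_0/D\rceil$ and $L=Dj+\Theta$. By Lemma 3(a),
$$\mathbf E\widetilde R^L(x,x)=e^A(x,x)+\varepsilon_N,\qquad A=j(\widetilde R^D-I)+\sum_{i=1}^ka_i(\widetilde R^i-I).$$
The matrix $A$ generates a chain $K_t$ on at most $m$ states, with stationary law $\mu$.

We check the remaining hypothesis of Theorem 2, with $\lambda=\lambda_x$. For $N^{-2/3}\le t\le N^{-1/2}$, the matrix $K_t$ is an average of powers $\widetilde R^\xi$ in which $\ln N\le\xi\le N^{2/3}$ except with negligible probability. For such $\xi$, Lemma 3(b) gives
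$$\widetilde R^\xi(x,x)\le\rho^{-\xi}R^\xi(x,x)\le d(x)u(x)+\varepsilon_N.$$
Expected occupation of $x$ is greatest from $x$. So, from any state, the expected fraction of an interval of length $N^{-1/2}$ spent at $x$ is at most $d(x)u(x)+\varepsilon_N$. Cover $[0,1]$ by consecutive such intervals and apply Chebyshev's inequality to the martingale differences. The time spent at $x$ exceeds $\lambda_x=d(x)u(x)+m^{-2}$ only with negligible probability.

Theorem 2 now gives $\mathbf E\widetilde R^L(x,x)\ge e^{-\beta(m,n)-o(m)}$. This remains true after averaging over the components. Except with negligible probability, $L_0\le L\le L_0+\sqrt N$, and then $\rho^L\ge e^{-o(m)}$. Hence there are residues $j_1,j_2$ and an integer $L\equiv-j_1-j_2\pmod k$ in this range with
$$\Pr(\Xi_1=j_1)\Pr(\Xi_2=j_2)\,R^L(x,x)\ge e^{-\beta(m,n)-o(m)}.$$
Both probabilities on the left must exceed $2e^{-m}$. Use (12) for the two legs with these residues, and insert the closed path at $x$. This proves (17). Q.E.D.

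THEOREM 3. *For $1<\gamma<\infty$,*
$$\liminf_{N\to\infty}P^*(m,N)\ge\min\{\pi_0,\pi_1\}\,\gamma^{-m-2\sqrt m}\,e^{-m/e-o(m)},$$
*where the term $o(m)$ does not depend on the problem. Consequently* (4) *holds.*

*Proof.* Take $d_*=0$ in Lemma 7, which excludes the first alternative, and use $m_*\le m$ and $\beta(m,n)\le m/e$. Theorem 1 supplies the other side of (4). Q.E.D.

## 7. CLOSE HYPOTHESES

To remove the term $\ln\gamma$, we must treat rules that can reach a state of short period. In such a rule the two chains can be kept in step.

LEMMA 8. *Fix $\gamma$ and a positive integer $J$. Suppose that a recurrent state $y$ satisfies* (15), *and that its period $d$ stays bounded as $m\to\infty$. Then*
$$\omega\ge\gamma^{-m-(2J+1)dm_*}(1+2/J)^{-m}e^{-o(m)}.$$

*Proof.* Adjoin the time modulo $d$ to the state. The resulting chains on $S\times\mathbb Z_d$ obey the same entrywise bounds. Rigid states lift to rigid states, and each class lifts to at most $d$ classes, so the effective size is at most $dm_*$.

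Lemma 6 with $k=1$, applied to the best value of $r$, has the following consequence for the lifted chains. Suppose one of them passes between two states by time $\tau N$, with probabilities summing over time to $pN$. Then the other does so with sum at least $pN\gamma^{-dm_*}e^{-o(m)}$, in a window of length $o(1)N$ ending by time $(\tau+o(1))N$. Call this a *transfer*.

We first bring both chains to $y$ at nearly the same time. By (15), the lift of $P$ reaches some lift of $y$ with sum at least $N\gamma^{-m}e^{-o(m)}$, in a window of length $o(1)N$ around a time $\tau_0N\le N$. Transfer this back and forth $J$ times. We obtain windows around times $\tau_1N,\dots,\tau_JN\ge0$, belonging alternately to $Q$ and $P$, with $\tau_{i+1}\le\tau_i+o(1)$.

Two consecutive $\tau_i$ differ by at most $1/J$. So each chain has a time at which it occupies this lifted state with probability at least $\gamma^{-m-Jdm_*}e^{-o(m)}$, and the two times differ by at most $(1/J+o(1))N$. Both may be taken to exceed $\sqrt N$, since earlier times contribute negligibly.

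Now repeat the following step until both times are at least $N$. The chain with the smaller time *leads*. It advances by a time in $[(1/J-\Delta)N,\,N/J]$, to the lifted state that it occupies most in that window. This costs a factor $e^{-o(m)}$. The other chain follows to the same state by a transfer.

The two times stay within $(1/J+o(1))N$ of each other, so both end in $[N,(1+2/J+o(1))N]$. Each chain leads at most $J+1$ times, and hence follows at most $J+1$ times.

The chains end at the same lift of a state $x$, so their times agree modulo $d$. By Lemma 3(b), the initial passage of $Q$ to $y$ may be lengthened by a multiple of $d$ less than $d\cdot d(x)$, with negligible change in probability. This makes the times agree modulo $d(x)$. Lemma 4, applied to the original chains, completes the proof. Q.E.D.

THEOREM 4. *If $1<\gamma\le1.004$, then $\underline E=\overline E=1/e$.*

*Proof.* By Theorem 1, it is enough to show that $\omega\ge e^{-m/e-o(m)}$. We may assume that $m_*/m$ converges. If the limit is zero, Lemma 7 with $d_*=0$ gives the result. Otherwise take $d_*=2m/m_*$, which is bounded.

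If the first alternative of Lemma 7 holds, Lemma 8 with $J=10$ gives
$$-m^{-1}\ln\omega\le43\ln\gamma+\ln1.2+o(1)<0.355+o(1).$$

Suppose instead that (16) holds. Let $v$ be $m$ minus the sum of the periods of all the classes, so that $v\le m-n$. Consider a class whose cyclic subclasses have sizes $s_1,\dots,s_d$. A state in subclass $i$ is rigid whenever $s_{i+1}=1$, with indices modulo $d$. The number of its states that are not rigid is thus at most
$$\sum_{i:\,s_{i+1}\ge2}s_i\le2\sum_i(s_i-1).$$
Including the transient states, at most $2v$ states are not rigid.

At most $m-v-n$ classes have period at most $d_*$, and at most $m/d_*=m_*/2$ have larger period. Therefore $m_*\le2v+(m-v-n)+m_*/2$, which gives
$$m_*\le4(m-n).$$
Since $\ln\gamma<0.004$, we have
$$m_*\ln\gamma+\frac{m+n}{2e}\le\frac me-(m-n)\Big(\frac1{2e}-0.016\Big)\le\frac me.$$
Also $m_*\ln\gamma+0.36m\le0.364m<m/e$. Hence $m_*\ln\gamma+\beta(m,n)\le m/e$, and (16) gives the result. Q.E.D.

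In a likelihood ratio rule, as defined by Cover, Freedman, and Hellman, the states are numbered so that $f(i,x)$ is nondecreasing in $i$ and in the likelihood ratio of $x$. We use only the consequence that the rows of $P$ are stochastically increasing. Call any rule with this property *monotone*, whether or not it is randomized.

THEOREM 5. *For $1<\gamma<\infty$, the exponent $\overline E$ restricted to monotone rules is at most $4\sqrt{\ln\gamma}+4\ln\gamma$. In particular, if $1<\gamma\le1.004$, then for every sufficiently large $m$ there is an $N_0$ such that no likelihood ratio rule is optimal for any $N\ge N_0$.*

*Proof.* Carry out Section 5 with a sequence of monotone rules. The matrix $P_\infty$ is stochastically monotone, and we claim that its classes are aperiodic.

Let $a$ be the least state of a class and $b$ any other state in it. Couple the chains started at $a$ and $b$ so that the first never exceeds the second. When the second reaches $a$, the first is there too. Thus $a$ and $b$ lie in the same cyclic subclass, which proves the claim.

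By Lemma 3(b), some recurrent $y$ has $\sum_{t\le N}P^t(s,y)\ge N/(2m)$. Lemma 8 with $d=1$ bounds the exponent by $(2J+2)\ln\gamma+2/J$. Take $J=\lceil(\ln\gamma)^{-1/2}\rceil$. For $\gamma\le1.004$ the resulting bound is below $0.27$, while Theorem 1 attains $1/e$. Q.E.D.

## 8. CONJECTURED BEHAVIOR FOR LARGER $\gamma$

For $\gamma>1.004$ we have proved only (4), which fixes the exponent to within a factor of two and to within an additive $1/e$. We conjecture that
$$\underline E=\overline E=\max\{\ln\gamma,1/e\}\qquad\text{for all finite }\gamma>1.$$
The heuristic reason is that Theorem 3 charges each state twice, once for weighing evidence and once for keeping time. The proof of Theorem 4 removes this double charge for close hypotheses. The constant $1.004$ has not been optimized, and the conjecture would replace it by $e^{1/e}\approx1.445$.

Our converse uses compactness in $N$. It gives no estimate of how large $N$ must be, and makes no claim about sample sizes that grow at a prescribed rate with $m$.

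## 9. SUMMARY

When the sample size is known and tends to infinity before the memory size does, a randomized time-invariant rule attains the exponent $1/e$, however close the hypotheses are. This exponent is optimal for $1<\gamma\le1.004$, and in that range likelihood ratio rules cannot attain it. For every finite $\gamma>1$, the optimal exponent lies between the maximum and the sum of $\ln\gamma$ and $1/e$.
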